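# POLYHEDRAL CONES AND A GLOBAL EKELAND PRINCIPLE WITH SET RELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a topological vector space, $K\subseteq Y$ a closed convex cone and $k^0\in K\setminus -K$. We ask whether every lower semicontinuous map $F:X\to2^Y$ on a complete metric space, bounded below, admits an arbitrarily small Lipschitz function $g$ such that *every* value of $F+gk^0$ lies above a minimal one. For the lower set relation this holds if and only if $K$ is polyhedral and $k^0\in\operatorname{int}K$. In that case, for $F\not\equiv\emptyset$ and generic $g$, the minimizers form a relatively compact set which generates the infimum. For the upper set relation the principle holds if and only if $K$ is a half-space. We also settle the case of single-valued maps into finite-dimensional spaces.

*2020 Mathematics Subject Classification.* 58E30, 49J53, 90C29, 06A07.

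*Key words and phrases.* Set relations, variational principle, domination property, polyhedral cone, well-quasi-order.

## 1. Introduction

Ekeland's principle [6] says that a lower semicontinuous minimization problem on a complete metric space, if bounded below, becomes solvable after a small Lipschitz perturbation. Ha [9] and Hamel and Löhne [11] extended it to set-valued maps whose values are compared by set relations. Many generalizations followed, compare e.g. [12], [13], [17].

These theorems produce one point from each starting point, and the perturbation is centered at the point produced. One minimizer, however, does not solve a set optimization problem. A solution in the sense of Heyde and Löhne [14], [10] is a set of minimizers which generates the infimum. One also wants every feasible point to be dominated by a minimizer, which is called external stability or the domination property. The standard existence theorems assume compactness, see [14], [2].

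We ask whether a *single* small perturbation can provide all this without compactness. We answer the question for both relations of [11], every closed convex cone $K$ in a topological vector space, and every direction $k^0\in K\setminus -K$. The maps are defined on complete metric spaces and are lower semicontinuous and bounded below, as specified in Section 2.

First, for the lower relation $\preccurlyeq$, such a global principle holds if and only if $K$ is polyhedral and $k^0\in\operatorname{int}K$ (Theorems 6.1 and 6.4). The values may be unbounded and nonconvex. Thus the principle is true for $\mathbb R^q_+$ with an interior direction, and false for a circular cone in $\mathbb R^3$.

Secondly, for the upper relation $\curlyeqprec$ it holds only if $K$ is a half-space, that is, only for scalar problems. The same happens for $\preccurlyeq$ if boundedness is relaxed to the weak boundedness of [11] (Theorem 6.5). So the two relations, whose one-point theories run in parallel, differ already for $\mathbb R^2_+$.

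Finally, for single-valued maps into a finite-dimensional space, polyhedrality plays no role and certain boundary directions are admissible (Theorem 6.6). In Pareto optimization, one objective may be left unperturbed, but in general not two.

The Baire category scheme we use is due to Deville, Godefroy and Zizler [3]. Vector-valued versions yielding one minimal point are in [7]. Topalova and Zlateva use the scheme with a measure of noncompactness [18] and for sequences of functions [19]. In the parametric principle of [4], convexity is assumed and the perturbation depends on the parameter.

Here one perturbation must serve a family of scalarizations indexed by all subsets of $Y$. This is made possible by Maclagan's theorem on antichains of monomial ideals [15], combined with the grid rounding familiar from approximate Pareto sets [16]. A related role of polyhedrality, in the approximation of a single convex set, was found by Dörfler and Löhne [5].

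Section 2 fixes the notions, Section 3 contains the finiteness theorem and Section 4 collects further tools. The minimal element theorem is proved in Section 5, and the variational principles and their converses in Section 6.

## 2. Ordering Relations, Boundedness and Semicontinuity

Throughout, $(X,d)$ is a nonempty complete metric space, $Y$ a real topological vector space, $K\subseteq Y$ a closed convex cone and $k^0\in K\setminus -K$. We write $y\le y'$ for $y'-y\in K$. The cone is *polyhedral* if it is a finite intersection of closed half-spaces. For $V,W\subseteq Y$ let

$$V\preccurlyeq W\iff W\subseteq V+K,\qquad V\curlyeqprec W\iff V\subseteq W-K .$$

The symbol $\trianglelefteq$ stands for either relation. The following notions are taken from [11].

**Definition 2.1.** A family $\mathcal V\subseteq2^Y$ is

- *$\preccurlyeq$-bounded below* if some topologically bounded $B$ satisfies $B\preccurlyeq V$ for all $V\in\mathcal V$;
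- *weakly $\preccurlyeq$-bounded below* if some topologically bounded $B$ satisfies $V\not\preccurlyeq B$ for all $V\in\mathcal V$;
- *$\curlyeqprec$-bounded below* if some nonempty $B$ satisfies $B\curlyeqprec V$ for all $V\in\mathcal V$.

A map $F:X\to2^Y$ has one of these properties if its family of values has it.

**Definition 2.2.** A map $F:X\to 2^Y$ is *$\preccurlyeq$-lsc* if $\{(x,t)\in X\times\mathbb R:F(x)+tk^0\preccurlyeq W\}$ is closed for every $W\subseteq Y$. It is *$\curlyeqprec$-lsc* if all sets $F(x)-K$ are closed and $\{(x,t):F(x)+tk^0\curlyeqprec W\}$ is closed whenever $W-K$ is closed.

For $\preccurlyeq$ it suffices to test singletons $W$. Hence $F$ is $\preccurlyeq$-lsc if $\{(x,y):y\in F(x)+K\}$ is closed. It is also $\preccurlyeq$-lsc if its sublevel sets and the sets $F(x)+K$ are closed, as assumed in [11, Remark 6.3].

**Definition 2.3.** A point $\bar x$ is a *minimizer* of $F$ if $F(x)\trianglelefteq F(\bar x)$ implies $F(\bar x)\trianglelefteq F(x)$. The map has the *domination property* if for every $x\in X$ there is a minimizer $\bar x$ with $F(\bar x)\trianglelefteq F(x)$.

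For $g:X\to\mathbb R$ put $F_g(x):=F(x)+g(x)k^0$. Let $BL(X)$ be the Banach space of bounded Lipschitz functions with norm $\max\{\|g\|_\infty,\operatorname{Lip}g\}$.

**Definition 2.4.** The *global principle* holds for a class of maps if, for every complete metric space $X$, every $F:X\to2^Y$ in the class and every $\varepsilon>0$, there is $g\in BL(X)$ of norm at most $\varepsilon$ such that $F_g$ has the domination property.

## 3. Scalarization and Finite Bases in $2^Y$

For nonempty $W\subseteq Y$ we use the following variant of the functional in [11, Theorem 3.1]:

$$z_W(V):=\inf\{t\in\mathbb R:V\preccurlyeq W+tk^0\}.$$

**Lemma 3.1.**

(i) *$z_W$ is $\preccurlyeq$-monotone and $z_W(V+sk^0)=z_W(V)+s$.*

(ii) *If $V+K$ is closed, then $z_W(V)\le t$ if and only if $V\preccurlyeq W+tk^0$.*

(iii) *$z_W$ is bounded below on every family that is $\preccurlyeq$-bounded below.*

(iv) *If $V\ne\emptyset$, $\{V\}$ is $\preccurlyeq$-bounded below and $\delta>0$, then $V+\delta k^0\not\preccurlyeq V$.*

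*Proof.* Assertions (i) and (ii) follow from the definition. If (iii) failed for a family with lower bound $B$, then any $w\in W$ would satisfy $w-nk^0\in B+K$ for all $n$. Dividing by $n$ and passing to the limit gives $-k^0\in K$, which is false. For (iv), note that $z_V(V)$ is finite and apply (i). □

We also write $p(y):=z_{\{0\}}(\{y\})=\inf\{t:y\le tk^0\}$. This is a lower semicontinuous sublinear function with values in $(-\infty,+\infty]$.

A *$\delta$-basis* of $\mathcal V\subseteq 2^Y$ is a subfamily $\mathcal V_0$ such that for each $V\in\mathcal V$ there is $V_0\in\mathcal V_0$ with $V_0\preccurlyeq V+\delta k^0$. The decisive assumption is

**(P)** $K$ is polyhedral and $k^0\in\operatorname{int}K$.

Under (P) we write $K=\{y:\ell_i(y)\ge0,\ i=1,\dots,q\}$ with continuous linear functionals satisfying $\ell_i(k^0)=1$.

**Theorem 3.2.** *Assume* (P). *Every family $\mathcal V$ that is $\preccurlyeq$-bounded below has a finite $\delta$-basis for every $\delta>0$.*

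*Proof.* Call $U\subseteq\mathbb N_0^q$ an upper set if $U+\mathbb N_0^q=U$. By Dickson's lemma, there is no infinite strictly increasing sequence of upper sets. By Maclagan's theorem [15, Theorem 1.2], every family of upper sets that are pairwise incomparable under inclusion is finite. Hence any family of upper sets has finitely many maximal members, and each member is contained in one of them.

Choose $c$ such that every $\ell_i$ is at least $-c$ on every $V\in\mathcal V$. Put

$$\pi(y):=\big(\lfloor(\ell_i(y)+c)/\delta\rfloor\big)_{i=1}^q,\qquad U(V):=\pi(V)+\mathbb N_0^q .$$

There is a finite $\mathcal V_0\subseteq\mathcal V$ such that each $U(V)$ lies in some $U(V_0)$ with $V_0\in\mathcal V_0$. For $v\in V$ we then find $v_0\in V_0$ with $\pi(v_0)\le\pi(v)$ componentwise. Thus $\ell_i(v_0)<\ell_i(v)+\delta$ for all $i$, and so $v_0\le v+\delta k^0$. □

**Example 3.3.** The theorem does not express total boundedness. For $K=\mathbb R^2_+$, the sets $\{(0,n),(1,0)\}+K$, $n\in\mathbb N$, lie in $K$ and have mutual Hausdorff distance $1$.

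## 4. Basic Tools

### 4.1. The Brézis–Browder Principle

**Theorem 4.1** ([1, Corollary 1]). *Let $\mathcal B$ be a nonempty quasi-ordered set in which every decreasing sequence has a lower bound. Let $\psi:\mathcal B\to\mathbb R$ be monotone and bounded below. Then there is $\bar w\in\mathcal B$ such that $\psi(w)=\psi(\bar w)$ for all $w$ below $\bar w$.*

### 4.2. Perturbation Classes

**Definition 4.2.** Let $\mathcal G$ be a closed convex cone in a Banach space of bounded continuous functions on $X$ with $\|\cdot\|\ge\|\cdot\|_\infty$. We call $\mathcal G$ a *perturbation class* if for every $r>0$ there is $c>0$ with the following property. For each nonempty finite $N\subseteq X$ there is $b\in\mathcal G$ such that $\|b\|\le1$, $b=0$ on $N$, and $\{b<c\}$ is covered by finitely many balls of radius $r$.

It is essential that $c$ does not depend on $N$.

**Example 4.3.** (a) $BL(X)$ is a perturbation class. Take $b=\min\{1,d(\cdot,N)\}$.

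(b) If $X$ is a bounded closed convex subset of a Banach space, the convex members of $BL(X)$ form a perturbation class. Take a fixed multiple of the distance to the compact set $\operatorname{co}N$.

(c) If $X$ is a Hilbert space, so do the bounded $C^m$ functions with bounded derivatives up to order $m$. Take a multiple of

$$1-\beta\big(4d(x,\operatorname{span}N)^2/r^2\big)\,\beta\big(\|x\|^2/R^2\big).$$

Here $\beta$ is smooth, equals $1$ on $(-\infty,\frac12]$ and vanishes on $[1,\infty)$, and $R\ge1$ is large. The norm of this function is bounded independently of $N$ and $R$.

### 4.3. Rigid Maps

Let $\Delta=\{0,1\}^{\mathbb N}$ be the Cantor space with a metric $\rho\le1$. Call $H:\Delta\to2^Y$ *rigid* for $\trianglelefteq$ if

$$|t|\le2,\quad H(b)\trianglelefteq H(a)+tk^0\quad\Longrightarrow\quad a=b,\quad t\ge0 .$$

**Lemma 4.4.** *Let $H$ be rigid and $\trianglelefteq$-lsc. Then there is a $\trianglelefteq$-lsc map $F$ on a complete separable metric space such that $F_g$ lacks the domination property whenever $\operatorname{Lip}g\le\frac14$. The map $F$ has each property of Definition 2.1 that $H$ has.*

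*Proof.* Let $X=\Delta\times\mathbb N$ with $d((a,n),(b,n))=2^{-n}\rho(a,b)$, and with distance $1$ between points having different second components. Choose a continuous surjection $(\lambda_n)_n:\Delta\to[0,1]^{\mathbb N}$ and put

$$F(a,n):=H(a)+\lambda_n(a)k^0 .$$

Semicontinuity and the boundedness properties are inherited from $H$.

Let $\operatorname{Lip}g\le\frac14$. Adding a constant, we may assume $0\le g\le\frac14$. Put $\gamma_n:=\min_bg(b,n)$ and choose $a$ with $\lambda_n(a)=\frac14-\gamma_n+2^{-n}$ for all $n$. Then

$$\tfrac14+2^{-n}\le\lambda_n(a)+g(a,n)\le\tfrac14+\tfrac54\,2^{-n},$$

so the middle term decreases strictly in $n$. By rigidity, no point $(a,m)$ is a minimizer of $F_g$. Again by rigidity, $F_g(b,m)\trianglelefteq F_g(a,1)$ forces $b=a$. Hence no minimizer dominates $(a,1)$. □

We call $k^0$ an *order unit* if $p$ is finite on $Y$.

**Lemma 4.5.** *If $k^0$ is not an order unit, then for each of the two relations there is a rigid map that is lsc and bounded below.*

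*Proof.* Choose $e$ with $p(e)=+\infty$. Then

$$\alpha e\le\beta e+\tau k^0\quad\Longrightarrow\quad\alpha\le\beta. \tag{1}$$

Since $K$ is closed and $-k^0\notin K$, there is $\tau_0>0$ with $\tau k^0\not\le e$ for all $\tau\ge\tau_0$. Put

$$s(a):=\sum_j3^{-j}a_j,\qquad u_a:=s(a)e+(3\tau_0+2)k^0,\qquad v_a:=(3-s(a))e .$$

Let $H(a):=\{u_a,v_a\}$ for $\preccurlyeq$, and $H(a):=\{u_a,v_a,-e\}$ for $\curlyeqprec$. The points depend continuously on $a$, so $H$ is lsc. A lower bound is the compact set $\bigcup_aH(a)$ in the first case and $\{-e\}$ in the second.

Let $|t|\le2$. The choice of $\tau_0$ gives $u_b\not\le v_a+tk^0$. By (1), $v_b\not\le u_a+tk^0$, and neither $u_b$ nor $v_b$ lies below $-e+tk^0$. So $H(b)\trianglelefteq H(a)+tk^0$ implies $u_b\le u_a+tk^0$ and $v_b\le v_a+tk^0$. Now (1) yields $s(a)=s(b)$. Hence $a=b$ and $t\ge0$. □

### 4.4. Order Units

Let $k^0$ be an order unit. Let $S$ be the set of all linear functionals on $Y$, continuous or not, that are nonnegative on $K$ and equal $1$ at $k^0$. These are exactly the linear minorants of $p$. Thus $S$ is convex and compact for pointwise convergence, and $p=\max_{\ell\in S}\ell$ by the Hahn–Banach theorem. The Krein–Milman theorem gives

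$$K=\{y:\ell(y)\ge0\text{ for all }\ell\in\operatorname{ext}S\}.$$

If $\operatorname{ext}S$ is finite, then $K\cap-K$ is a closed subspace of finite codimension on which all members of $S$ vanish. They are therefore continuous, and (P) holds. If $S$ is a singleton, then $K$ is a half-space.

## 5. A Global Minimal Element Theorem

For $\mathcal A\subseteq X\times2^Y$, let $\mathcal V(\mathcal A)$ be the family of its second components, and put

$$\mathcal A_g:=\{(x,V+g(x)k^0):(x,V)\in\mathcal A\}.$$

An element $(x,V)\in\mathcal A_g$ is *minimal* if $V'\in\mathcal V(\mathcal A_g)$ and $V'\preccurlyeq V$ imply $V\preccurlyeq V'$. It is *$\delta$-minimal* if no $V'\in\mathcal V(\mathcal A_g)$ satisfies $V'+\delta k^0\preccurlyeq V$. Let $M(g,\delta)\subseteq X$ be the set of first components of the $\delta$-minimal elements. This set increases with $\delta$. For a sequence of sets put

$$\operatorname{Li}V_n:=\{y:\text{for every }\eta>0,\ y+\eta k^0\in V_n+K\text{ for all large }n\}.$$

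**Theorem 5.1.** *Assume* (P), *and let $\mathcal G$ be a perturbation class. Let $\mathcal A\subseteq X\times2^Y$ be nonempty and satisfy:*

(M1) *$\mathcal V(\mathcal A)$ is $\preccurlyeq$-bounded below, and $V+K$ is nonempty and closed for each of its members $V$.*

(M2) *If $(x_n,V_n)\in\mathcal A$, $x_n\to x$ and $\operatorname{Li}V_n\neq\emptyset$, then there is $(x,V)\in\mathcal A$ with $V\preccurlyeq\operatorname{Li}V_n$.*

*Then all $g$ in a dense $G_\delta$ subset of $\mathcal G$ have the following properties.*

(i) *If $\delta_n\downarrow0$ and $x_n\in M(g,\delta_n)$, then $(x_n)$ has a convergent subsequence. The first components of the minimal elements of $\mathcal A_g$ form a relatively compact set.*

(ii) *For every nonempty $W\subseteq Y$ with $z_W\not\equiv+\infty$ on $\mathcal V(\mathcal A)$, the infimum of $z_W$ over $\mathcal V(\mathcal A_g)$ is attained at a minimal element.*

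(iii) *For every $(x_0,V_0)\in\mathcal A_g$ there is a minimal $(\bar x,\bar V)\in\mathcal A_g$ with $\bar V\preccurlyeq V_0$.*

*Proof.* Each $g\in\mathcal G$ is bounded and continuous, so $\mathcal A_g$ satisfies (M1) and (M2). For $r>0$, let $O_r$ be the set of $g\in\mathcal G$ for which some $M(g,\delta)$, $\delta>0$, is covered by finitely many balls of radius $r$. If $\|g'-g\|\le\delta/4$, then $M(g',\delta/2)\subseteq M(g,\delta)$. Hence $O_r$ is open.

To prove density, fix $g\in\mathcal G$ and $\varepsilon>0$. Take $c$ from Definition 4.2 and put $\delta:=\varepsilon c/2$. Theorem 3.2 gives elements $(x_1,V_1),\dots,(x_m,V_m)$ of $\mathcal A_g$ whose second components form a $\delta$-basis of $\mathcal V(\mathcal A_g)$. Choose $b$ for $N=\{x_1,\dots,x_m\}$. Since $b$ vanishes on $N$, these elements also belong to $\mathcal A_{g+\varepsilon b}$. If $(x,V)\in\mathcal A_g$ and $b(x)\ge c$, then for some $i$

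$$V_i+\delta k^0\preccurlyeq V+2\delta k^0\preccurlyeq V+\varepsilon b(x)k^0 .$$

Therefore $M(g+\varepsilon b,\delta)\subseteq\{b<c\}$, and $g+\varepsilon b\in O_r$.

By Baire's theorem, $\bigcap_nO_{1/n}$ is a dense $G_\delta$ set. Fix $g$ in it.

(i) For each $r>0$, a tail of $(x_n)$ is covered by finitely many balls of radius $r$. The sequence is thus totally bounded, and $X$ is complete. By Lemma 3.1(iv), a minimal element is $\delta$-minimal for every $\delta>0$. This gives the second assertion.

(ii) The infimum $\mu$ is finite by Lemma 3.1(iii). Choose $(x_n,V_n)\in\mathcal A_g$ with $z_W(V_n)<\mu+1/n$. These elements are $1/n$-minimal, so by (i) we may assume that $(x_n)$ converges. Since $W+\mu k^0\subseteq\operatorname{Li}V_n$, condition (M2) shows that

$$\mathcal B:=\{(x,V)\in\mathcal A_g:z_W(V)=\mu\}$$

is nonempty. Order $\mathcal A_g$ by its second components. Every element below a member of $\mathcal B$ belongs to $\mathcal B$.

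Let $(x_n,V_n)$ now be a decreasing sequence in $\mathcal B$. By (i), some subsequence $(x_{n_j})$ converges. Every $V_n$ is contained in $\operatorname{Li}V_{n_j}$, so (M2) provides a lower bound for the whole sequence.

Let $L=(\ell_1,\dots,\ell_q)$, and choose $y_j\in Y$ such that $(Ly_j)$ is dense in $L(Y)$. For $V\in\mathcal V(\mathcal A_g)$, the number

$$z_{\{y\}}(V)=\inf_{v\in V}\max_i\ell_i(v-y)$$

is finite and depends continuously on $Ly$. Apply Theorem 4.1 to $\mathcal B$ and

$$\psi(x,V):=\sum_j2^{-j}\arctan z_{\{y_j\}}(V),$$

and let $(\bar x,\bar V)$ be the resulting element. Suppose $(x,V)\in\mathcal A_g$ and $V\preccurlyeq\bar V$. The two values of $\psi$ agree, and each summand is monotone. So $z_{\{y\}}(V)=z_{\{y\}}(\bar V)$ for all $y=y_j$, and hence for all $y\in Y$. Lemma 3.1(ii) gives $V+K=\bar V+K$. Thus $(\bar x,\bar V)$ is minimal.

(iii) Apply (ii) with $W=V_0$. Then $\mu\le0$, and Lemma 3.1(ii) gives $\bar V\preccurlyeq V_0$. □

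## 6. The Global Ekeland Principle with Set Relations

### 6.1. The Global Principle with Set Relations I

We begin with the relation $\preccurlyeq$.

**Theorem 6.1.** *Assume* (P), *and let $\mathcal G$ be a perturbation class. Let $F:X\to2^Y$ be $\preccurlyeq$-lsc, $\preccurlyeq$-bounded below and not identically empty. For all $g$ in a dense $G_\delta$ subset of $\mathcal G$, the set $M_g$ of minimizers of $F_g$ satisfies:*

(i) *for every $x\in X$ there is $\bar x\in M_g$ with $F_g(\bar x)\preccurlyeq F_g(x)$;*

(ii) *$M_g$ is relatively compact;*

(iii) $\displaystyle\bigcup_{x\in M_g}(F_g(x)+K)=\operatorname{cl}\bigcup_{x\in X}(F_g(x)+K).$

*Proof.* Since $k^0\in\operatorname{int}K$, every $V\subseteq Y$ satisfies

$$\operatorname{cl}(V+K)+\eta k^0\subseteq V+K\qquad(\eta>0). \tag{2}$$

Together with semicontinuity, this shows that the sets $F(x)+K$ are closed. Semicontinuity also gives $F(x)\preccurlyeq\operatorname{Li}F(x_n)$ whenever $x_n\to x$. So Theorem 5.1 applies to $\mathcal A=\{(x,F(x)):F(x)\ne\emptyset\}$. Points with empty value are dominated by every point and are not minimizers. This proves (i) and (ii).

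If $y$ belongs to the right-hand side of (iii), then $\inf_xz_{\{y\}}(F_g(x))\le0$ by (2). Theorem 5.1(ii) gives $\bar x\in M_g$ with $y\in F_g(\bar x)+K$. The other inclusion is trivial. □

**Remark 6.2.** By (iii), $M_g$ is a solution in the sense of [14], [10], and no closure is needed on the left. If $\operatorname{Lip}g<\varepsilon$, every $\bar x\in M_g$ also satisfies the familiar conclusion

$$F(x)+\varepsilon d(x,\bar x)k^0\not\preccurlyeq F(\bar x)\qquad(x\ne\bar x),$$

because minimal elements are $\delta$-minimal for all $\delta>0$. In the settings of Example 4.3(b) and (c), the function $g$ can be taken convex or of class $C^m$, respectively.

The classical localization takes the following form, in which an approximate solution is a set.

**Corollary 6.3.** *Assume* (P), *let $F$ be as in Theorem 6.1, and let the values of $F$ on $N\subseteq X$ form a $\delta$-basis of all its values. If $\lambda>0$ and $\varepsilon>\delta/\lambda$, there is $g\in BL(X)$ with $\operatorname{Lip}g<\varepsilon$ such that* (i)–(iii) *hold and $d(x,N)<\lambda$ for all $x\in M_g$.*

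*Proof.* Fix $\varepsilon'\in(\delta/\lambda,\varepsilon)$. Choose $g$ as in Theorem 6.1 whose distance from $\varepsilon'\min\{d(\cdot,N),\lambda\}$ is less than $\min\{\varepsilon-\varepsilon',(\varepsilon'\lambda-\delta)/2\}$. If $d(x,N)\ge\lambda$, then $g(x)-g(x')>\delta$ for all $x'\in N$. Hence $x\notin M_g$. □

Assumption (P) cannot be weakened.

**Theorem 6.4.** *The following are equivalent:*

(a) *$K$ is polyhedral and $k^0\in\operatorname{int}K$.*

(b) *Every family that is $\preccurlyeq$-bounded below has a finite $\delta$-basis for every $\delta>0$.*

(c) *The global principle holds for the maps that are $\preccurlyeq$-lsc and $\preccurlyeq$-bounded below.*

*If $k^0\in\operatorname{int}K$ and $K$ is not polyhedral, then* (c) *fails even for a convex-valued map $F$ for which $\{(x,y):y\in F(x)\}$ is closed.*

*Proof.* Theorems 3.2 and 6.1 show that (a) implies (b) and (c), the case $F\equiv\emptyset$ being trivial.

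Suppose (a) fails. It suffices to find a rigid map that is $\preccurlyeq$-lsc and $\preccurlyeq$-bounded below. Its values have no finite $1$-basis, and Lemma 4.4 disproves (c). By Lemma 4.5 we may assume that $k^0$ is an order unit. Then $\operatorname{ext}S$ is infinite by Subsection 4.4. The following use of extreme points is in the spirit of [8].

Every infinite Hausdorff space has an infinite discrete subspace. So there are $\ell_1,\ell_2,\ldots\in\operatorname{ext}S$ such that no $\ell_i$ lies in the closure of the others. By Milman's converse of the Krein–Milman theorem,

$$\ell_i\notin C_i:=\operatorname{cl}\operatorname{co}\{\ell_j:j\ne i\}.$$

As $\ell_i$ is extreme, the point $(\ell_i,1)$ lies outside the compact convex set

$$D_i:=\operatorname{co}\big((S\times\{0\})\cup(C_i\times\{3\})\big).$$

Separation gives $y\in Y$ and $\alpha,\beta\in\mathbb R$ with

$$\ell(y)+\beta s<\alpha<\ell_i(y)+\beta\qquad\text{for all }(\ell,s)\in D_i .$$

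Taking $(\ell,s)=(\ell_i,0)$ shows $\beta>0$. The vector $y_i:=(\alpha k^0-y)/\beta$ therefore satisfies

$$y_i\in K,\qquad\ell_i(y_i)<1,\qquad\ell_j(y_i)>3\quad(j\ne i).$$

For $a\in\Delta$ put

$$J(a):=\{2j-a_j:j\in\mathbb N\},\qquad H(a):=\{y\in K:\ell_i(y)\ge3\text{ for all }i\in J(a)\}.$$

The values are convex, contain $3k^0$, and satisfy $H(a)+K=H(a)\subseteq K$. Since $\{a:i\in J(a)\}$ is open and closed, $H$ is $\preccurlyeq$-lsc.

Let $H(b)\preccurlyeq H(a)+tk^0$ with $|t|\le2$. If $a\ne b$, choose $i\in J(b)\setminus J(a)$. Then $y_i\in H(a)$, but $\ell_i(y_i+tk^0)<3$, a contradiction. So $a=b$, and $t\ge0$ by Lemma 3.1(iv). Hence $H$ is rigid.

If $k^0\in\operatorname{int}K$, all $\ell_i$ are continuous. The map built from $H$ in Lemma 4.4 then has the additional properties claimed. □

### 6.2. The Global Principle with Set Relations II

We turn to the relation $\curlyeqprec$ and to weak boundedness.

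**Theorem 6.5.** *The following are equivalent:*

(a) *$K$ is a half-space.*

(b) *The global principle for $\preccurlyeq$ holds for the maps that are $\preccurlyeq$-lsc and weakly $\preccurlyeq$-bounded below.*

(c) *The global principle for $\curlyeqprec$ holds for the maps that are $\curlyeqprec$-lsc and $\curlyeqprec$-bounded below.*

*Proof.* Let $K=\{\ell\ge0\}$ with $\ell(k^0)=1$. If $B$ is a weak lower bound, then $\ell\ge\inf\ell(B)$ on all values. Thus (b) follows from Theorem 6.4. For $F$ as in (c), the function $\varphi(x):=\sup\ell(F(x))$ is lower semicontinuous and bounded below, and $F(x)-K=\{\ell\le\varphi(x)\}$. Applying Theorem 6.4 to $x\mapsto\{\ell\ge\varphi(x)\}$ gives (c).

Now suppose that $K$ is not a half-space. By Lemma 3.1(iii), a family that is $\preccurlyeq$-bounded below has the weak lower bound $\{-nk^0\}$ for large $n$. So if $k^0$ is not an order unit, Lemmas 4.4 and 4.5 disprove both (b) and (c).

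Otherwise $S$ has at least two elements. After scaling a suitable vector and adding a multiple of $k^0$, we obtain $e_1$ with $\{\ell(e_1):\ell\in S\}=[0,1]$. Put $e_2:=k^0-e_1$, and write $(\alpha,\beta)$ for $\alpha e_1+\beta e_2$. On this plane the order is componentwise, and $k^0=(1,1)$.

*Failure of* (b). With $J(a)$ as in the preceding proof, the map $a\mapsto\{(3i,-3i):i\in J(a)\}$ is rigid for $\preccurlyeq$ and has the weak lower bound $\{-k^0\}$. The inequality $(3i,-3i)+tk^0\le y$ implies $3i+t\le p(y)$. For fixed $y$ and bounded $t$, only finitely many $i$ are therefore relevant, so the map is $\preccurlyeq$-lsc. Lemma 4.4 applies.

*Failure of* (c). This requires a different construction.

*Step 1: the map.* Let $Q_n$ be the set of nonincreasing sequences $u=(u_j)_{j\ge n}$ in $[0,1]$, with the metric $d(u,v)=\sup_{j\ge n}2^{-j}|u_j-v_j|$. Each $Q_n$ is compact. Let $X$ be the disjoint union of $Q_1,Q_2,\dots$, with distance $1$ between different pieces. For $u\in Q_n$ and $m\ge n$, let $u|m\in Q_m$ be the restriction of $u$. For $u\in Q_n$ define

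$$G(u):=\{(0,0)\}\cup\{2^{-j}(4+u_j)(1,-1):j\ge n\}\cup\{(-10j,\,10-4u_j):j\ge n\},$$

$$F(u):=G(u)+(1+2^{-n})u_nk^0 .$$

Then $\{0\}\curlyeqprec F(u)\curlyeqprec\{12k^0\}$.

The first two parts of $G(u)$ form a compact set. The sets $(-10j,10-4u_j)-K$ form a locally finite family in $Y$. Indeed, a convergent net $y_\alpha\le(-10j_\alpha,10)$ with $j_\alpha\to\infty$ would give $0\le(-10,0)$ after division by $j_\alpha$. Hence $F(u)-K$ is closed. Each listed point depends continuously on $u\in Q_n$, so $F$ is $\curlyeqprec$-lsc.

*Step 2: comparison of values.* Let $u\in Q_n$, $v\in Q_m$, $|t|\le2$ and $G(v)\curlyeqprec G(u)+tk^0$. We claim that

$$m\ge n,\qquad t\ge4(u_m-v_m),\qquad t\ge d(u|m,v). \tag{3}$$

The point $(-10m,10-4v_m)$ has second coordinate at least $6$. It must therefore lie below $(-10j+t,10-4u_j+t)$ for some $j\ge n$. This gives $j\le m$ and $t\ge4(u_j-v_m)\ge4(u_m-v_m)$.

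Next let $j\ge m$ and $s=2^{-j}(4+v_j)$. The point $(s,-s)$ must lie below $(s'+t,-s'+t)$ for some $(s',-s')$ in the first two parts of $G(u)$. Hence $|s-s'|\le t$. Either $s'=2^{-j}(4+u_j)$ or $|s-s'|\ge2^{-j}$. In both cases $t\ge2^{-j}|u_j-v_j|$, which proves (3).

*Step 3: a consequence of domination.* Suppose that $F_g$ has the domination property for some $g$ with $\operatorname{Lip}g\le\frac14$. We may assume $0\le g\le\frac14$. For $u\in Q_n$ put

$$\Lambda(u):=(1+2^{-n})u_n+g(u)\in[0,2],$$

so that $F_g(u)=G(u)+\Lambda(u)k^0$. From $G(u|m)\subseteq G(u)$ and (3) we obtain

$$u\in Q_n,\ \ m>n,\ \ \Lambda(u|m)\le\Lambda(u)\quad\Longrightarrow\quad u\text{ is not a minimizer of }F_g. \tag{4}$$

Let $\gamma_n$ be the value of $g$ at the zero sequence of $Q_n$. Then $|g(u)-\gamma_n|\le\frac14 2^{-n}u_n$ on $Q_n$. If $\gamma_m\le\gamma_n$ for some $m>n$, then every $u\in Q_n$ satisfies

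$$\Lambda(u|m)\le\gamma_m+(1+\tfrac54 2^{-m})u_m\le\gamma_n+(1+\tfrac34 2^{-n})u_n\le\Lambda(u),$$

and $Q_n$ contains no minimizer. But the domination property and (3) force minimizers in infinitely many $Q_n$. For each such $n$ we have $\gamma_n<\gamma_m$ for all $m>n$. Consequently,

$$\gamma_n<\Gamma:=\liminf_m\gamma_m\qquad\text{for infinitely many }n. \tag{5}$$

*Step 4: a point dominated by no minimizer.* Define $T:Q_1\to Q_1$ by

$$(Tu)_n:=\sup_{m\ge n}\frac{\max\{\Gamma-g(u|m),0\}}{1+2^{-m}} .$$

This is a contraction for the supremum metric, in which $Q_1$ is complete. Let $u$ be its fixed point. Then $\Lambda(u|m)\ge\Gamma$ for all $m$. Since $g(u|m)-\gamma_m\to0$, we have $u_n\to0$. No $u_n$ vanishes, for otherwise $\gamma_m=\Lambda(u|m)\ge\Gamma$ for all large $m$, contrary to (5).

Thus $u_n>u_{n+1}$ infinitely often. For such $n$, the supremum defining $(Tu)_n$ is positive and attained at $m=n$. Therefore the set

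$$E:=\{n:\Lambda(u|n)=\Gamma\}$$

is infinite.

Fix $n\in E$, and let $v\in Q_m$ satisfy $F_g(v)\curlyeqprec F_g(u|n)$. Then (3) holds with $t=\Gamma-\Lambda(v)$, and so

$$0\le t\le\Lambda(u|m)-\Lambda(v)\le(1+2^{-m})(u_m-v_m)+\tfrac14d(u|m,v)\le\tfrac58t .$$

Hence $t=0$, $v=u|m$ and $m\in E$. Since $E$ is infinite, (4) shows that $v$ is not a minimizer. This contradicts the domination property. □

### 6.3. The Global Principle for Single-valued Maps

We identify $f:X\to Y$ with $x\mapsto\{f(x)\}$, so that the two relations coincide. Let

$$I:=\{y:p(y)<\infty,\ p(-y)<\infty\}.$$

This is the linear hull of the smallest face of $K$ containing $k^0$.

**Theorem 6.6.** *Let $Y$ be a finite-dimensional normed space. The global principle holds for the single-valued maps that are $\preccurlyeq$-lsc and $\preccurlyeq$-bounded below if and only if*

$$Y=I+\mathbb Re\qquad\text{for some }e\in K. \tag{6}$$

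Condition (6) says that $K$ has interior points and that $k^0$ lies in $\operatorname{int}K$ or in the relative interior of a face of codimension one. For $K=\mathbb R^q_+$, it says that at most one coordinate of $k^0$ vanishes.

*Proof. Necessity.* The set $O:=\{y:p(y)>2,\ p(-y)>2\}$ is open and symmetric. Suppose $0\in\operatorname{cl}O$. Choose inductively $w_j\in O$ and $r_j>0$ such that the closed ball of radius $r_j$ about $w_j$ lies in $O$, and $\|w_i\|\le2^{-i}r_j$ for $i>j$. Then $h(a):=\sum_ja_jw_j$ is continuous on $\Delta$, and $h(a)-h(b)\in O$ for $a\ne b$. So $h$ is rigid, and the principle fails by Lemma 4.4.

If the principle holds, some sphere $\Sigma$ about $0$ is therefore covered by the closed sets $A:=\{p\le2\}$ and $-A$. By connectedness, every great circle of $\Sigma$ meets $A\cap-A\subseteq I$. Hence $I$ has codimension at most one. If $I=Y$, take $e=0$. Otherwise choose $y\in(\Sigma\cap A)\setminus I$ and take $e=2k^0-y$.

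*Sufficiency.* We may replace $d$ by $\min\{d,1\}$. It then suffices to make $\operatorname{Lip}g$ small. Scale the norm so that $w\le\|w\|k^0$ for $w\in I$, and write $f(x)=w(x)+s(x)e$ with $w(x)\in I$.

*Step 1: reduction to separable $X$.* Every $Z\subseteq X$ has a countable subset $Z'$ such that for $x\in Z$ and $\eta>0$ there is $x'\in Z'$ with $f(x')\le f(x)+\eta k^0$. To obtain it, take each member $U$ of a countable base of $I$ and select countably many points of $Z\cap w^{-1}(U)$ whose $s$-values are coinitial in $s(Z\cap w^{-1}(U))$.

By countable iteration, we find a nonempty countable $D\subseteq X$ containing $Z'$ for every ball $Z$ with center in $D$ and rational radius. Consequently, for all $x\in X$ and $\eta>0$,

$$\exists x'\in D:\quad f(x')\le f(x)+\eta k^0,\quad d(x,x')\le2d(x,D)+\eta. \tag{7}$$

Suppose an $\varepsilon$-Lipschitz function $g$ gives the domination property on $\operatorname{cl}D$. Extend it to $X$ with the same constant, and put $\tilde g:=g+3\varepsilon d(\cdot,D)$. By (7), for each $x\notin\operatorname{cl}D$ there are $\eta>0$ and $x'\in D$ with $f_{\tilde g}(x')+\eta k^0\le f_{\tilde g}(x)$. Hence minimizers on $\operatorname{cl}D$ remain minimizers on $X$, and $f_{\tilde g}$ has the domination property. We may thus assume $X=\operatorname{cl}D$.

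*Step 2: choice of $g$.* The functions $\varphi_y:=p(f(\cdot)-y)$ are lower semicontinuous and bounded below. They satisfy

$$\varphi_{y+w}\le\varphi_y+\|w\|\quad(w\in I),\qquad\varphi_{y+se}\le\varphi_y\quad(s\ge0). \tag{8}$$

Put $m:=\dim I+2$. Fix $R\in\mathbb N$ and balls $B_1,\dots,B_m$ with centers in $D$, rational radii and positive mutual distances. Define

$$Y_R:=\{w+se:w\in I,\ \|w\|\le R,\ s\in\mathbb R\},\qquad v^g(y):=\Big(\inf_{B_i}(\varphi_y+g)\Big)_{i=1}^m .$$

The set $\Omega$ of all $g\in BL(X)$ with $\inf_{y\in Y_R}\|v^g(y)\|_\infty>0$ is open. We show that it is dense.

Let $g\in BL(X)$, $P:=v^g(Y_R)\cap[-1,1]^m$ and $0<\eta<1$. The ball of radius $R$ in $I$ has an $\eta$-net with $O(\eta^{-\dim I})$ points. For each net point $w$, the vectors $v^g(w+se)$ lying in $[-2,2]^m$ form a chain, by (8). Sorting them by coordinate sum splits this chain into $O(\eta^{-1})$ sets of diameter at most $\eta$ in the maximum norm.

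By (8) again, $P$ is covered by $O(\eta^{1-m})$ sets of diameter at most $3\eta$. So $\operatorname{cl}P$ is a Lebesgue null set. Choose $\chi_i\in BL(X)$ equal to $1$ on $B_i$ and to $0$ on the other balls. Then $g-\sum_ic_i\chi_i\in\Omega$ for every $c\in(-1,1)^m\setminus\operatorname{cl}P$, which proves density.

There are countably many sets $\Omega$. Moreover, Theorem 6.1 with $Y=\mathbb R$ shows that, for each $z\in D$ and generic $g$, the function $\varphi_{f(z)}+g$ has a nonempty compact set $C_z$ of minimum points. By Baire's theorem, we can choose an arbitrarily small $g$ that lies in every $\Omega$ and has this property for all $z\in D$.

*Step 3: domination.* The sets $\{x:f_g(x)\le y\}$ are closed, and $C_z$ contains every point dominating one of its members. By compactness and Zorn's lemma, $C_z$ contains a minimizer $\bar x$ of $f_g$. From $\varphi_{f(z)}(\bar x)+g(\bar x)\le g(z)$ we get $f_g(\bar x)\le f_g(z)$. So every point of $D$ is dominated by a minimizer.

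Let $x_0\in X$, $y:=f_g(x_0)$ and $\mu:=\inf_X(\varphi_y+g)\le0$. If $\mu<0$, then (7) and the continuity of $g$ give $z\in D$ with $f_g(z)\le y$, and we are done.

If $\mu=0$, then $\{x:f_g(x)\le y\}$ is the set of minimum points of $\varphi_y+g$. It has fewer than $m$ elements, since otherwise $v^g(y)=0$ for suitable balls $B_1,\dots,B_m$. A minimal element of this nonempty finite set is a minimizer dominating $x_0$. □
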